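# TWIN: Matching the Sampling Oracle for Frequent Itemset Mining up to a Sharp Tolerance Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural benchmark for sampling in frequent itemset mining is an Oracle that knows the right sample size for the given database. The VISTA algorithm [3] came within a factor of two of such an Oracle in experiments, but with no guarantee on its output or its cost. We study when a provably correct algorithm can match the Oracle on every database.

Let the goal be an ε-close solution at support θ, with failure probability 1/h. We give the Oracle a one-sided task: every itemset reported from its sample must have true support at least 1−η times its sample support. There is a sharp threshold at η = ε/2. We present one algorithm, TWIN, whose expected sample size on every database is

$$O\!\left(S_{Oracle}+\frac{\log h}{\epsilon^2\theta}\right)$$

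for every fixed ratio η/ε < 1/2. The implied constant depends only on this ratio. For η > ε/2, no correct algorithm has a sample size bounded by any function of $S_{Oracle}$ and the input parameters. This impossibility also applies to the Oracle as defined in [3].

The positive result rests on a symmetrization theorem for intersection-closed set families. After a constant-factor increase in sample size, two samples agree with each other almost as closely as one sample agrees with the database. The usual factor of two in the error disappears, although it is unavoidable for general families.

# Chapter 1. Introduction

A data miner who works from a sample has to decide when the sample is large enough. The answer depends on the database, which is what the miner is trying not to read. This report asks how many extra transactions it costs not to know the answer in advance.

## 1.1 Frequent Itemset Mining

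A database is a collection of transactions, each of which is a set of items. The support of an itemset is the fraction of transactions containing it. Frequent itemset mining (FIM) asks for the itemsets of support at least θ, and Apriori [1] finds them level by level.

A sample can give only an approximate answer. Following [6], an **ε-close solution** contains every itemset of support at least θ and none of support below (1−ε)θ. It also reports the support of each of its members within a factor 1±ε.

## 1.2 Sampling for Frequent Itemset Mining

Toivonen [19] proposed mining a sample at a lowered threshold. The version with threshold (1−ε/2)θ was analyzed in [6] and is called RelaxedRandom in [3].

Parthasarathy [14] enlarged the sample until successive results were similar. Babu [3] introduced VISTA, which stops when a vote among small samples stabilizes. He compared it with an Oracle that runs RelaxedRandom once, at the smallest adequate sample size. On the datasets tested, VISTA used at most twice as many transactions as the Oracle. Neither stopping rule has a proof of correctness.

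## 1.3 Theoretical Bounds

Sufficient sample sizes are known in terms of the longest transaction [6] and of the VC dimension [16]. Sharper, sample-dependent guarantees use Rademacher averages [17], which MCRapper [15] estimates by Monte Carlo. These results control the error of all itemsets, including those far below the threshold. They can exceed the Oracle's sample size by an unbounded factor (Section 3.2).

The general tool for comparing a stopping rule with an Oracle is symmetrization [20]; see [12] for its sequential use. Two samples that each have error η differ by at most 2η. A rule that waits for two samples to agree therefore competes with an Oracle held to *half* the tolerance, on *both* sides.

In worst-case bounds, halving the tolerance multiplies the sample size by four. On an individual database it can multiply the sample size by any amount (Section 3.2). The standard argument therefore gives no competitive ratio near the tolerance that the user needs.

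Two recent papers study related questions. Alon, Hanneke, Moran and Waknine [2] obtain the optimal rate and the optimal scale together for distribution-free uniform convergence. Dughmi and Pour [8] show that, in classification, competing with certifiable distribution-specific guarantees costs a quadratic increase in sample size. Our benchmark is specific to the database, and our increase is linear.

## 1.4 Contributions

Let $S_{Oracle}(\eta)$ be the sample size from which onward the following holds with probability at least 1/2: every itemset reported by RelaxedRandom has true support at least 1−η times its sample support. This Oracle is not charged for itemsets that it misses or underestimates.

1. **Below ε/2 the Oracle can be matched** (Theorem 4.3). TWIN is given only θ, ε and h, and returns an ε-close solution with probability at least 1−1/h. On every database and for every γ ∈ (0,1/2], its expected sample size is
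$$\gamma^{-O(1)}\left(S_{Oracle}\big((1-\gamma)\epsilon/2\big)+\frac{\log h}{\epsilon^2\theta}\right).$$
The factor does not depend on θ, ε, the number of items or the transaction length. The additive term is the Chernoff cost of testing a single itemset.

2. **Above ε/2 it cannot** (Theorem 3.2). For every correct sampling algorithm there are databases on which the Oracle needs a bounded sample and the algorithm needs an arbitrarily large one. This remains true if the Oracle must return a complete ε-close solution. So the factor of two observed in [3] cannot be guaranteed on all databases.

3. **Symmetrization is almost lossless for intersection-closed families** (Theorems 4.2 and 6.1). The first theorem treats relative errors above a support threshold and yields result 1. The second is an explicit inequality for additive errors. For N > n, the expected largest difference between two samples of size N is at most N/(N−n) times the expected largest overestimate in one sample of size n.

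4. **The itemset lattice is essential** (Theorem 3.3). If the algorithm and the Oracle deal only with single items, the impossibility already holds for η > ε/(4−2ε), which is about ε/4.

To our knowledge, TWIN is the first FIM algorithm with both a correctness guarantee and a constant competitive ratio against such an Oracle on all databases. Comparing two samples is an old idea. The contribution is the proof of how soon they agree.

## 1.5 Organization

Chapter 2 fixes the model, and Chapter 3 proves the impossibility results. Chapter 4 presents TWIN and derives its guarantees from a stabilization theorem, which is proved in Chapter 5. Chapter 6 proves the explicit inequality, and Chapter 7 concludes.

# Chapter 2. Problem Formulation

The database T has m items and a finite set Ω of rows. Let P be the uniform distribution on Ω. A *sample* S is a sequence of independent draws from P, and $P_S$ is its empirical distribution. We write $P_n$ when only the size n matters.

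A *sampling algorithm* draws transactions in this way, one at a time, and decides when to stop. It may know m and |Ω|. Throughout, 0 < θ, ε < 1 and h ≥ 2. Logarithms are natural, and C denotes an absolute constant.

The *cover* of an itemset is the set of rows containing it. We identify an itemset X with its cover, so its support is P(X) and its sample support is $P_S(X)$. The family $\mathcal F$ of covers contains Ω, the cover of the empty itemset. It is also closed under intersection, because the union of two itemsets is covered by the intersection of their covers. We call any family with these two properties *intersection-closed*.

A sample S is **(τ,η)-faithful** if, for all $X\in\mathcal F$,

$$P_S(X)\ge\tau\ \Longrightarrow\ P(X)\ge(1-\eta)P_S(X).\tag{2.1}$$

For FIM we take τ = (1−ε/2)θ, the threshold of RelaxedRandom. An integer n is an **η-oracle size** if a sample of size n is (τ,η)-faithful with probability at least 1/2. Finally, $S_{Oracle}(\eta)$ is the least positive integer from which onward every integer is an η-oracle size. It is finite for η > 0, by the law of large numbers.

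# Chapter 3. Limitation of Sampling Algorithms

Call a sampling algorithm *correct on items* if, on every database, with probability at least 4/5 it reports every single item of support at least θ and no single item of support below (1−ε)θ. Every algorithm that finds ε-close solutions with probability at least 4/5 has this property.

## 3.1 Indistinguishable Items

A short run cannot distinguish a database from a large random part of it. This is a standard birthday argument; see [8] for a recent use.

**LEMMA 3.1.** *Let s ≥ 50M², and let |Ω| be a multiple of s. Draw rows $\omega_1,\dots,\omega_s$ from T, and let T′ consist of these transactions, each repeated |Ω|/s times. Suppose that with probability at least 0.98 there are items $x^+,x^-$ such that*

- *they occur in the same transactions among $\omega_1,\dots,\omega_M$, and*
- *their supports in T′ are at least θ and below (1−ε)θ, respectively.*

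*Then every algorithm that is correct on items draws more than M rows with probability at least 1/2 on some database obtained from T by renaming items.*

*Proof.* Rename the items uniformly at random and feed $\omega_1,\dots,\omega_M$ to the algorithm. Let q be the probability that it halts without asking for more.

Fix the rows and the algorithm's coins. Exchanging the names of $x^+$ and $x^-$ does not change the run, and its output is wrong for T′ under at least one of the two namings. So the algorithm halts with an output that is wrong for T′ with probability at least (q−0.02)/2.

Now M actual draws from T′ use distinct indices in {1,…,s}, except with probability at most M²/(2s) ≤ 0.01. Given distinct indices, the multiset T′ and the draws have the same joint law as in our experiment, by exchangeability. Hence (q−0.02)/2 ≤ 0.21, so q ≤ 0.44. Since $\omega_1,\dots,\omega_M$ is a sample from T, some renaming has the stated property. ∎

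## 3.2 Tolerances above ε/2

**THEOREM 3.2.** *Let ε/2 < η < 1. There is $n_1=n_1(\theta,\epsilon,\eta)$ such that, for every M and every algorithm that is correct on items, some database has both of the following properties.*

1. *For every $n\ge n_1$, with probability at least 0.99 a sample of size n is (τ,η)-faithful and RelaxedRandom returns an ε-close solution from it.*
2. *The algorithm draws more than M rows with probability at least 1/2.*

*Proof.* We may decrease η so that ε/2 < η ≤ ε/(1+ε). Choose rationals a, b with

$$(1-\eta)\theta<a<\tau,\qquad \theta<b<\min\{1,\ a/(1-\eta)\}.$$

Take s large, and then |Ω| much larger and suitably divisible. Fix A ⊂ B ⊂ Ω with P(A) = a and P(B) = b. Create an item with cover D for each D ⊆ A. Create also an item with cover A∪E for each E ⊆ B∖A with |E| ≤ s. Every nonempty itemset has a cover of one of these two forms, and its support is at most a + s/|Ω| < θ.

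For $n_1$ depending only on a, b, τ and η, a sample of size $n\ge n_1$ satisfies $P_S(A)<\tau$ and $P_S(B)\le a/(1-\eta)$ with probability at least 0.99. Every reported nonempty itemset X then has the second form. Thus P(X) ≥ a > (1−ε)θ, and

$$(1-\epsilon)P(X)\le\tau\le P_S(X)\le \frac{P(X)}{1-\eta}\le(1+\epsilon)P(X).$$

This proves property 1, which is unaffected by renaming.

For property 2, apply Lemma 3.1 with

$$x^-=A\cap\{\omega_1,\dots,\omega_M\},\qquad x^+=A\cup\big(B\cap\{\omega_{M+1},\dots,\omega_s\}\big).$$

With probability close to one the s rows are distinct, and then both items agree with A on the first M rows. Their supports in T′ are, with probability close to one, close to 0 and to b > θ. ∎

**Comment:** Variants of this database justify two statements in Section 1.3.

First, keep only the items A∪E, with P(A) = θ. For η > 1−θ/b, the size $S_{Oracle}(\eta)$ is bounded independently of s. For η < 1−θ/b, it exceeds s once s and |Ω|/s are large, because some item covers all the sampled rows of B. A small change in tolerance can therefore change the Oracle by any factor.

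Second, keep only the items D ⊆ A, with P(A) = θ/2. Then $S_{Oracle}(\eta)=O(1/\theta)$ for every η. Yet the largest error over all itemsets stays near θ/2 or above while the sample is small compared with |A|.

## 3.3 Mining without the Lattice

**THEOREM 3.3.** *Let η > ε/(4−2ε). There is $n_1=n_1(\theta,\epsilon,\eta)$ such that, for every M and every algorithm that is correct on items, some database has both of the following properties.*

1. *For every $n\ge n_1$, with probability at least 0.99 a sample of size n estimates the supports of all single items within ±ητ.*
2. *The algorithm draws more than M rows with probability at least 1/2.*

*Proof.* The hypothesis says that ητ > εθ/4. Choose positive rationals β < ητ and a < (1−ε)θ with θ < a+4β < 1. Take s and |Ω| as before. Fix disjoint sets $A,B_1,\dots,B_4$ with P(A) = a and $P(B_i)=\beta$. With |E| ≤ s, the items are

$$A\cup(B_1\triangle E)\quad(E\subseteq B_1\cup B_2),\qquad A\cup B_1\cup B_2\cup(B_3\triangle E)\quad(E\subseteq B_3\cup B_4).$$

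An item of the first kind has support close to a+β and lies between two fixed sets of measure a and a+2β. An item of the second kind has support close to a+3β and lies between two fixed sets of measure a+2β and a+4β. Since β < ητ, property 1 follows from the law of large numbers for these fixed sets.

If $\omega_1,\dots,\omega_s$ are distinct, choose $x^-$ of the first kind and $x^+$ of the second kind as follows. Both agree with $A\cup B_1\cup B_2$ on the first M rows. On the remaining rows, $x^-$ agrees with A and $x^+$ agrees with $A\cup B_1\cup\dots\cup B_4$. With probability close to one, their supports in T′ are close to a and a+4β, so Lemma 3.1 applies. ∎

# Chapter 4. TWIN Algorithm

## 4.1 High Level Description

Each round of TWIN draws two fresh samples of equal size, mines each, and checks the result against the other. If either check fails, the size doubles. The check uses a margin g. The best margin is unknown, so later rounds also try smaller ones. We write u = 1−ε/2, so that τ = uθ.

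## 4.2 Algorithm

> **Procedure Check(S, S′, g)**
>
> Run Apriori on S at threshold (1+g)τ, in an order that does not depend on S′. As soon as it lists an itemset X with $P_{S'}(X)<(1+3g)\,u\,P_S(X)$, abort and *fail*. If this never happens, *pass*.

> **Algorithm 1: TWIN**
>
> **input:** θ, ε, h
>
> Let $N_0=\lceil 128(\log h+3)/(\epsilon^2\theta)\rceil$.
>
> For j = 0, 1, 2, …:
>
> 1. Draw fresh samples S and S′, each of size $N_j=2^jN_0$.
> 2. For i = 0, …, ⌊j/3⌋, put $g=2^{-i}\epsilon/8$. If Check(S, S′, g) and Check(S′, S, g) both pass, output all pairs $(X,P_S(X))$ with $P_S(X)\ge(1+g)\tau$, and stop.

## 4.3 ε-Close Output

Correctness needs no union bound over itemsets. If S is wrong, one itemset shows it, and S′ is likely to be accurate on that itemset. This is the ghost-sample argument of [20].

**LEMMA 4.1.** *With probability at least 1−1/h, any output of TWIN is an ε-close solution, and every itemset whose support is counted is (1−ε)θ-frequent in T or extends such an itemset by one item.*

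*Proof.* Fix j and i, and define three bad events. In each, the named itemset is required to exist.

- $E_1$: in the complete Apriori list of S, the first itemset X with $P(X)<uP_S(X)$ satisfies $P_{S'}(X)\ge(1+3g)uP_S(X)$.
- $E_2$: the same event with S and S′ exchanged.
- $E_3$: in some fixed order, the first itemset X with P(X) ≥ θ and $P_S(X)<(1+g)uP(X)$ satisfies $P_{S'}(X)<(1-g)P(X)$.

In each event X is determined by one sample and tested on the other. In $E_1$ we have $uP_S(X)\ge u^2\theta\ge\theta/4$. The Chernoff bounds therefore give each event probability at most $\exp(-g^2\theta N_j/2)$. With ℓ = ⌊j/3⌋, this is at most $\exp(-2^\ell(\log h+3))$. The sum over all j and i is at most

$$\frac9h\sum_{\ell\ge0}(\ell+1)e^{-3\cdot2^\ell}<\frac1h.$$

Suppose no bad event occurs. Every itemset that survives Check(S, S′, g) has

$$P(X)\ge uP_S(X)\ge u^2\theta\ge(1-\epsilon)\theta,$$

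and likewise with the samples exchanged. Apriori extends only survivors, which proves the claim about counting. It also follows that every output itemset has acceptable support and satisfies $P_S(X)\le P(X)/u\le(1+\epsilon)P(X)$.

Suppose both checks pass and the itemset X named in $E_3$ exists. Then $P_{S'}(X)\ge(1-g)\theta\ge(1+g)\tau$, so the second check gives

$$P_S(X)\ge(1+3g)(1-g)uP(X)\ge(1+g)uP(X),$$

a contradiction. Hence every θ-frequent X has $P_S(X)\ge(1+g)uP(X)$. It is therefore reported, with sample support at least (1−ε)P(X). Any other reported X has $P_S(X)\ge u\theta>(1-\epsilon)P(X)$. ∎

## 4.4 Stabilization

It remains to show that the checks pass soon. Note that η appears in the conclusion below with coefficient one.

**THEOREM 4.2 (Stabilization).** *Let $\mathcal F$ be an intersection-closed family on a finite probability space. Let 0 < τ ≤ 1, 0 < g ≤ η ≤ 1/2 and n ≥ C/(g²τ). Suppose a sample of size n is (τ,η)-faithful with probability at least 1/2. If*

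$$N\ge C\,(\eta/g)^3\log(2\eta/g)\;n,$$

*then with probability at least 7/8, two independent samples S, S′ of size N satisfy, for all $X\in\mathcal F$,*

$$P_S(X)\ge(1+g)\tau\ \Longrightarrow\ P_{S'}(X)\ge(1-\eta-g)P_S(X).\tag{4.1}$$

The proof is in Chapter 5. Together with Lemma 4.1, it gives our main result.

**THEOREM 4.3.** *On every database, TWIN returns an ε-close solution with probability at least 1−1/h. Let 0 < γ ≤ 1/2 and η = (1−γ)ε/2, and let n ≥ C/(γ²ε²θ) be any η-oracle size. Then the expected number of rows drawn is at most*

$$C\,\frac{\log(1/\gamma)}{\gamma^3}\left(n+\frac{\log h}{\epsilon^2\theta}\right).\tag{4.2}$$

*In particular, it is at most $\gamma^{-O(1)}\big(S_{Oracle}(\eta)+\log h/(\epsilon^2\theta)\big)$.*

*Proof.* Take $i=\lceil\log_2(1/\gamma)\rceil$ and $g=2^{-i}\epsilon/8$. Then γε/16 < g ≤ γε/8. It follows that g ≤ η, that η/g ≤ 8/γ, and that

$$(1+3g)u\le1-\epsilon/2+3g\le1-\eta-g.$$

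So (4.1) implies that Check(S, S′, g) passes.

Let $j^*$ be the first round with $j^*\ge3i$ in which the samples are large enough for Theorem 4.2. Then $N_{j^*}$ is bounded by an expression of the form (4.2). From round $j^*$ on, each round that is reached stops with probability at least 3/4. Thus TWIN halts almost surely, and the expected number of rows is at most

$$2N_{j^*}+\sum_{t\ge0}2\cdot2^tN_{j^*}\,4^{-t}=6N_{j^*}.$$

Correctness is Lemma 4.1. For the last statement, take $n=\max\{S_{Oracle}(\eta),\lceil C/(\gamma^2\epsilon^2\theta)\rceil\}$. ∎

# Chapter 5. Proof of the Stabilization Theorem

We must show that S′ underestimates no relevant set by much, knowing only that samples do not overestimate. The starting point is an observation used in [3] for maximal frequent itemsets: to accept an itemset, it suffices to accept a larger itemset, that is, a smaller cover.

We construct a distribution on $\mathcal F$ that gives every relevant X a reasonable chance of containing a large member G. We then show that at least one such G is accurately represented in S′.

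## 5.1 Tools

We use four known facts.

- **(F1)** For a convex function Ψ, the expectation $\mathbf E\Psi(P_n)$ is nonincreasing in n. This is Jensen's inequality applied to leave-one-out samples.
- **(F2)** *Efron–Stein inequality* [5]. If Z is a function of independent variables and $Z^{(i)}$ is obtained by resampling the i-th, then $\operatorname{Var}Z\le\sum_i\mathbf E(Z-Z^{(i)})_+^2$.
- **(F3)** *Hoeffding* [11]. Average a symmetric function of n variables over all n-subsets of s i.i.d. variables. The variance of this average is at most n/s times the variance of the function.
- **(F4)** *Sudakov minoration for random signs* [18, Section 6.4]. Let $\sigma_i$ be independent uniform signs. If the sets $A_1,\dots,A_M$ have pairwise symmetric differences of size at least d, then, for an absolute $c_0>0$,
$$\mathbf E\max_\ell\sum_{i\in A_\ell}\sigma_i\ge c_0\min\{\sqrt{d\log M},\,d\}.$$

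**LEMMA 5.1.** *Let $\xi_i$ be finitely many independent random vectors in $\{0,1\}^{\mathcal A}$, with $\mathcal A$ finite. Put $Y_A=\sum_i\xi_i(A)$ and $Z=\max_A(Y_A-\mathbf EY_A)$. Suppose that $\mathbf EY_A\le v$ for all A, and that Pr[Z ≤ z] ≥ 2/5 for some $z\ge\max\{1,\sqrt v\}$. Then **E**Z ≤ 5z.*

*Proof.* If $A^*$ is a maximizer, then $Z-Z^{(i)}\le\xi_i(A^*)$. By (F2), $\operatorname{Var}Z\le\mathbf EY_{A^*}\le\mathbf EZ+v$. Write **E**Z = tz. For t > 1, Chebyshev's inequality gives (t−1)² ≤ (5/2)(t+1), so t ≤ 5. ∎

The next lemma turns a bound on overestimates into a much smaller bound on underestimates in a larger sample. Its proof uses Lindeberg replacement for a soft maximum, as in [7]. Here the second-order terms are compared directly, so there is no remainder.

**LEMMA 5.2.** *Let λ be positive weights on a nonempty finite family $\mathcal G$ of sets, and put $\Phi(w)=\log\sum_G\lambda(G)e^{w(G)}$. Let r, K ≥ 1 and N ≥ Kr be integers, and let $b=r\sqrt K/4$. Then*

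$$\mathbf E\,\Phi\big(b(P-P_N)\big)\le\mathbf E\,\Phi\big(r(P_r-P)\big),\qquad \operatorname{Var}\Phi\big(b(P-P_N)\big)\le\frac{b^2}{N}\max_GP(G).$$

*Proof.* For a random row x put $\xi(G)=1_G(x)-P(G)$. Let $\xi_1,\dots,\xi_K$ be independent copies, and let $t=1/(4\sqrt K)$. We claim that for every fixed w,

$$\mathbf E\,\Phi\Big(w-t\sum_{j\le K}\xi_j\Big)\le\mathbf E\,\Phi(w+\xi).\tag{5.1}$$

Write ⟨·⟩ for the average over G with weights proportional to $\lambda(G)e^{w(G)}$. Put ζ = ξ−⟨ξ⟩ and $v_G=\mathbf E\zeta(G)^2$. Then |ζ| ≤ 2, ⟨ζ⟩ = 0, ⟨ζ²⟩ ≤ 1 and **E**ζ(G) = 0.

We have $e^y\ge1+y+y^2/4$ on [−2,2], and log(1+y) ≥ y/2 on [0,1]. Since **E**⟨ξ⟩ = 0,

$$\mathbf E\Phi(w+\xi)-\Phi(w)=\mathbf E\log\langle e^\zeta\rangle\ge\langle v_G\rangle/8.$$

For the other side, use Jensen's inequality, then $e^y\le1+y+y^2$ for y ≤ 1, and finally $v_G\le4$:

$$\mathbf E\Phi\Big(w-t\sum_j\xi_j\Big)-\Phi(w)\le\log\big\langle(\mathbf Ee^{-t\zeta})^K\big\rangle\le\log\langle e^{v_G/16}\rangle\le\langle v_G\rangle/8.$$

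This proves (5.1). Applying it to the r summands of $r(P_r-P)$, one at a time, gives the first inequality for N = Kr. Fact (F1) extends it to larger N.

For the variance, take $w=b(P-P_N)$. By convexity, replacing one sampled row by a fresh row x′ decreases Φ by at most $(b/N)\langle1_G(x')\rangle$. The expected square of this quantity is at most $(b/N)^2\max_GP(G)$. Now apply (F2). ∎

## 5.2 A Pilot Sample

Assume the hypotheses of Theorem 4.2, and put

$$\delta=g/20,\qquad p=c\,\delta/\eta,\qquad s=\lfloor(1-\delta)n/p\rfloor.$$

The absolute constant $c\le10^{-4}$ is fixed in the proof of Lemma 5.4. We may assume δ²τn ≥ 1000. Then s ≥ n and

$$(1-2\delta)n\le ps\le(1-\delta)n.\tag{5.2}$$

Call a sequence R of rows, of any length, *safe* if for all $X\in\mathcal F$,

$$|R\cap X|\ge\tau n\ \Longrightarrow\ P(X)\ge(1-\eta)|R\cap X|/n.$$

Rows are counted with multiplicity. A sequence of length n is safe exactly when it is faithful, and every subsequence of a safe sequence is safe.

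Let $Y=(y_1,\dots,y_s)$ be a sample, used only in the analysis. A *p-random* set J ⊆ {1,…,s} contains each index independently with probability p, and $Y_J$ is the corresponding subsequence. Call Y *regular* if $\Pr_J[Y_J\text{ is safe}]\ge2/5$.

**CLAIM 5.3.** *Y is regular with probability at least 0.99.*

*Proof.* Let q be the fraction of the n-subsets of indices that give safe subsequences. Then **E**q ≥ 1/2, and Var q ≤ n/(4s) ≤ p/2 by (F3). So Pr[q < 0.45] ≤ 200p ≤ 0.01.

By (5.2) and Chebyshev's inequality, |J| ≤ n with probability at least 0.9. Given this, J can be extended at random to a uniform n-subset. Hence $Y_J$ is safe with probability at least 0.9q, which exceeds 2/5 when q ≥ 0.45. ∎

## 5.3 Covering from the Inside

Fix a regular Y and write $\mu=P_Y$. Define

$$\mathcal C=\{X\in\mathcal F:\ \mu(X)\ge(1+5\delta)\tau,\ \ P(X)\le(1+\eta)\mu(X)\}.$$

For α ≥ τ, let $\mathcal C_\alpha$ consist of the members of $\mathcal C$ with α ≤ μ(X) < 2α.

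**LEMMA 5.4.** *There is a probability distribution λ on $\mathcal F$, depending on Y and α, such that every $X\in\mathcal C_\alpha$ satisfies*

$$\lambda\{G\subseteq X:\ P(G)\ge(1-\eta)(1-4\delta)\mu(X)\}\ge e^{-L},\qquad L=C\eta\alpha s\log(1/p).$$

*Proof.* Assume $\mathcal C_\alpha$ is nonempty, and put k = ηαs ≥ 1. The *trace* of X is $\{i:y_i\in X\}$. Let $\mathcal A$ be the family of traces of members of $\mathcal C_\alpha$. For a p-random J, let

$$Z=\max_{A\in\mathcal A}\big(|J\cap A|-p|A|\big).$$

If $Y_J$ is safe and A is the trace of $X\in\mathcal C_\alpha$, then by (5.2),

$$|J\cap A|\le n\max\Big\{\tau,\frac{P(X)}{1-\eta}\Big\}\le\frac{1+\eta}{1-\eta}\,n\mu(X)\le(1+5\eta)p|A|.$$

So Z ≤ 10pk with probability at least 2/5. Lemma 5.1, with v = 2αps, gives

$$\mathbf EZ\le50pk.\tag{5.3}$$

We generate G by three random steps, none of which refers to X. For the analysis, fix $X\in\mathcal C_\alpha$ with trace A.

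**Step 1: guess A roughly.** Generate J by first choosing signs $\sigma_i$, and then keeping each index of positive sign with probability 2p. Then $\mathbf E[1_J(i)-p\mid\sigma]=p\sigma_i$. By Jensen's inequality and (5.3),

$$\mathbf E\max_{A'\in\mathcal A}\sum_{i\in A'}\sigma_i\le50k.$$

Let $d=100k/c_0$. Choose a maximal subfamily $\mathcal U\subseteq\mathcal A$ whose members have pairwise symmetric differences of size at least d. By (F4), $\log|\mathcal U|=O(k)$.

Pick U uniformly from $\mathcal U$. With probability at least $e^{-O(k)}$ we have |A△U| ≤ d. Fix such a U.

**Step 2: recover almost all of A∖U.** Let

$$\mathcal W=\{A'\setminus U:\ A'\in\mathcal A,\ |A'\triangle U|\le d\}.$$

Averaging over J∩U and using Jensen's inequality gives

$$\mathbf E\max_{W'\in\mathcal W}|J\cap W'|\le\mathbf EZ+pd\le C_1pk,\qquad C_1=50+100/c_0.\tag{5.4}$$

Draw a p-random set $J_1$. Choose $W^*\in\mathcal W$ maximizing $|J_1\cap W^*|$, and put $H=J_1\cap W^*$ and B = U∪H. We analyze this choice by planting, in the spirit of the fragment method of Park and Pham [13].

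Let W = A∖U. The event $W\subseteq J_1$ has probability at least $p^d$. Conditionally on it, we can write $J_1=J\cup W$ with J p-random. Then |H| ≥ |W| by the choice of $W^*$, and so

$$|W\setminus H|\le|H\setminus W|\le\max_{W'\in\mathcal W}|J\cap W'|.$$

By (5.4) and Markov's inequality, the right side is at most $2C_1pk=2C_1c\,\delta\alpha s$ with probability at least 1/2. Fix $c\le1/(2C_1)$. Since |A| ≥ αs and |H| ≤ d, with probability at least $p^d/2$ we obtain

$$|A\setminus B|\le\delta|A|,\qquad|B\setminus A|\le2d.\tag{5.5}$$

Fix such a B.

**Step 3: take a closure.** Draw another p-random set $J_2$. Let G be the smallest member of $\mathcal F$ containing the rows $y_i$ with $i\in B\cap J_2$. This is the closure rule of learning theory [10], and it is the only place where we use closure under intersection.

With probability at least $(1-p)^{2d}$, the set $J_2$ avoids B∖A. In that case G ⊆ X. Moreover, $B\cap J_2$ then has the law of A∩B∩J for an *unconditioned* p-random J.

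For this J, the sequence $Y_J$ is safe with probability at least 0.4. By Chebyshev's inequality, (5.2) and (5.5), with probability at least 0.9,

$$|A\cap B\cap J|\ge(1-\delta)p|A\cap B|\ge(1-4\delta)n\mu(X)\ge\tau n.$$

Both events hold with probability at least 0.3. Safety applied to G then gives P(G) ≥ (1−η)(1−4δ)μ(X).

Let λ be the law of G. The three steps all succeed with probability at least

$$e^{-O(k)}\cdot\tfrac12p^d\cdot0.3\,(1-p)^{2d}\ge e^{-Ck\log(1/p)}.\qquad∎$$

## 5.4 Accepting the Sets in $\mathcal C$

Let r = ⌈s log(1/p)⌉ and $K=\lceil C_2(\eta/\delta)^2\rceil$, where $C_2$ is a large absolute constant. The hypothesis on N in Theorem 4.2 ensures N ≥ Kr.

**LEMMA 5.5.** *Let S′ be a sample of size N independent of Y. With probability at least 0.98 over (Y, S′), every $X\in\mathcal C$ satisfies $P_{S'}(X)\ge(1-\eta-6\delta)\mu(X)$.*

*Proof.* Fix a regular Y and a scale $\alpha=2^j\tau$, j ≥ 0, with $\mathcal C_\alpha$ nonempty. The sets G counted in Lemma 5.4 belong to

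$$\mathcal G=\{G\in\mathcal F:\ (1-\eta)\tau\le P(G)\le3\alpha\}.$$

A faithful sample has $P_n(G)\le P(G)/(1-\eta)\le P(G)+6\eta\alpha$ for every $G\in\mathcal G$, whether or not $P_n(G)\ge\tau$. By Lemma 5.1 and (F1),

$$\mathbf E\max_{G\in\mathcal G}\big(P_r(G)-P(G)\big)\le30\eta\alpha.$$

Apply Lemma 5.2 to the members of $\mathcal G$ with positive λ-weight. Their total weight is at most one. With $\Psi=\Phi(b(P-P_{S'}))$, we get

$$\mathbf E\Psi\le30\eta\alpha r,\qquad\operatorname{Var}\Psi\le3\alpha b^2/N.$$

Since L ≤ Cηαr and $b=r\sqrt K/4$, a large enough $C_2$ gives **E**Ψ + L ≤ δαb. By Chebyshev's inequality,

$$\Psi\le2\delta\alpha b-L\tag{5.6}$$

except with probability at most 3/(δ²αN).

Suppose (5.6) holds and $X\in\mathcal C_\alpha$. The sets that Lemma 5.4 provides for X have total weight at least $e^{-L}$. If all of them had $P(G)-P_{S'}(G)>2\delta\alpha$, then (5.6) would fail. So one of them gives

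$$P_{S'}(X)\ge P_{S'}(G)\ge(1-\eta)(1-4\delta)\mu(X)-2\delta\alpha\ge(1-\eta-6\delta)\mu(X).$$

The failure probabilities of the scales sum to at most 6/(δ²τN) ≤ 0.01. Claim 5.3 accounts for the remaining 0.01. ∎

## 5.5 Removing the Pilot

*Proof of Theorem 4.2.* Let $Y^1$ consist of s entries of S chosen at random without replacement. Let $Y^2$ be a fresh sample of size s. Each pair $(Y^i,S')$ has the law required in Lemma 5.5.

Condition on samples S, S′ for which (4.1) fails, and fix a violating X. Put $y=\max\{P_S(X),P(X)\}$. Choose $Y=Y^1$ if $y=P_S(X)$, and $Y=Y^2$ otherwise. Then $\mu(X)=P_Y(X)$ has conditional mean y and variance at most y/s. So μ(X) ≥ (1−δ)y with conditional probability at least 1/2.

On that event,

$$\mu(X)\ge(1-\delta)(1+20\delta)\tau\ge(1+5\delta)\tau,\qquad P(X)\le\frac{\mu(X)}{1-\delta}\le(1+\eta)\mu(X),$$

so $X\in\mathcal C$. Also

$$P_{S'}(X)<(1-\eta-20\delta)y\le(1-\eta-6\delta)\mu(X).$$

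Thus the conclusion of Lemma 5.5 fails for $(Y^1,S')$ or for $(Y^2,S')$. That has probability at most 0.04, so (4.1) fails with probability at most 0.08 < 1/8. ∎

# Chapter 6. An Explicit Inequality for Additive Errors

For the additive error over all itemsets, which is the quantity certified in [15, 17], the same phenomenon has an explicit form. Let $P'_N$ be an independent copy of $P_N$, and define

$$e^+_n=\mathbf E\max_{X\in\mathcal F}(P_n-P)(X),\qquad e^-_n=\mathbf E\max_{X\in\mathcal F}(P-P_n)(X),\qquad D_N=\mathbf E\max_{X\in\mathcal F}(P_N-P'_N)(X).$$

For any family, Jensen's inequality and the triangle inequality give

$$\max\{e_N^+,e_N^-\}\le D_N\le e_N^++e_N^-.$$

In general the gap cannot be closed by enlarging the samples. The items of the first kind in Theorem 3.3 have $e^\pm_n\approx\beta$ and $D_N\approx2\beta$ over an arbitrarily long range of sizes.

**THEOREM 6.1.** *For every intersection-closed family on a finite probability space and all N > n ≥ 1,*

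$$\max\{e_N^+,e_N^-\}\le D_N\le\frac{N}{N-n}\,e^+_n.$$

The proof trades deleting a point on one side for adding a point on the other. It is related to Efron's leave-one-out identity for convex hulls [9], and it uses the urn of Blackwell and MacQueen [4].

*Proof.* For a signed measure w, let $V(w)=\max_{X\in\mathcal F}w(X)$. For t > 0, let $I_t$ be the intersection of all $X\in\mathcal F$ with w(X) > V(w)−t. Then $I_t\in\mathcal F$, so $w(I_t)\le V(w)$. Let $\delta_x$ be the unit mass at x. We claim that

$$V(w-\delta_x)=V(w)-\int_0^1 1[x\in I_t]\,dt.\tag{6.1}$$

To see this, put $t_x=V(w)-\max_{X\not\ni x}w(X)$, with $t_x=\infty$ if every X contains x. Then $x\in I_t$ exactly when $t\le t_x$, and both sides of (6.1) equal $V(w)-\min\{1,t_x\}$.

Let $\Sigma_k$ be the sum of unit masses at k independent rows. Independently, let $U_n=nP$, and obtain $U_{k+1}$ from $U_k$ by adding a unit mass at a point drawn from $U_k/k$. Put $v_k=\mathbf EV(\Sigma_k-U_k)$ for k ≥ n.

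Apply (6.1) to $w=\Sigma_{k+1}-U_k$ in two ways. First delete a uniformly chosen point of $\Sigma_{k+1}$. Then, instead, advance the urn by one step. This gives

$$v_k=\mathbf E\Big[V(w)-\int_0^1\frac{\Sigma_{k+1}(I_t)}{k+1}\,dt\Big],\qquad v_{k+1}=\mathbf E\Big[V(w)-\int_0^1\frac{U_k(I_t)}{k}\,dt\Big].$$

Hence

$$(k+1)v_k-kv_{k+1}=\mathbf E\Big[V(w)-\int_0^1w(I_t)\,dt\Big]\ge0,$$

and so $v_N/N\le v_n/n=e_n^+$.

At step k the urn adds a fresh draw from P with probability n/k, and otherwise repeats a uniformly chosen earlier addition. The pattern of repeats is independent of the fresh draws. We may therefore write $U_N=nP+\sum_{i=1}^Nc_i\delta_{z_i}$. Here the $z_i$ are independent rows, and the multiplicities $c_i\ge0$ are independent of them and sum to N−n.

After a random permutation of the multiplicities, $\mathbf Ec_i=1-\rho$, where ρ = n/N. Jensen's inequality gives

$$\mathbf EV\big(P_N-\rho P-(1-\rho)P'_N\big)\le v_N/N\le e_n^+.$$

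Adding $\rho(P-P'_N)$ and using the subadditivity of V, we obtain

$$D_N\le e_n^++\rho e_N^-\le e_n^++\rho D_N.\qquad∎$$

**Comment:** Let $R_{2N}=\mathbf E\max_X\frac1{2N}\sum_{i\le2N}\sigma_i1_X(x_i)$ be the Rademacher average. The signs can be balanced by flipping $|\sum_i\sigma_i|/2$ of them, and $\mathbf E|\sum_i\sigma_i|\le\sqrt{2N}$. Hence

$$2R_{2N}\le D_N+\sqrt{2/N}\le\frac{N}{N-n}\,e_n^++\sqrt{2/N}.$$

Twice the Rademacher average is the leading term of the error certificate in [15]. For itemsets, this term therefore nearly reaches the true expected error of a sample that is only a constant factor smaller.

# Chapter 7. Conclusions

We have located the tolerance at which the sampling Oracle stops being a benchmark that algorithms can meet. At any fixed fraction of ε/2 below one, a comparison of two samples certifies an ε-close solution. Its expected cost is a constant multiple of the Oracle's sample size plus the cost of testing one itemset. Above ε/2, no correct algorithm can compete.

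Theorems 4.2 and 6.1 use only closure under intersection. They therefore also apply to other pattern languages that are closed under conjunction, such as boxes on numerical attributes.

Two questions remain open: the boundary case η = ε/2, and the best dependence of the competitive ratio on γ. The constants in Chapter 5 are large, although TWIN does not use them. We have not evaluated the algorithm experimentally.
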